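# Deciding whether a dephasing channel beats time-sharing is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off capacity regions of a generalized dephasing channel have single-letter formulas. For a partially dephased qubit they are bounded by explicit curves that improve on time-sharing. Brádler, Hayden, Touchette, and Wilde asked for a general method that tells whether a channel has such a gain. Here we give an exact criterion for the classical-quantum trade-off of generalized dephasing channels, and we prove that it is NP-hard to check when the input dimension $d$ may vary. The hardness extends to the trade-off between classical communication and entanglement. It holds on channels whose classical, quantum, and entanglement-assisted capacities are known in closed form. Under the exponential time hypothesis (ETH), no polynomial-time algorithm distinguishes a gain of exactly zero from a gain of $(\log d)^{1-\beta}$, for any fixed $0<\beta<1$. Under Gap-ETH, none approximates the gain to within $o(\log d)$. This last bound has the optimal order, because the gain of these channels never exceeds $\frac14\log d$.

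## I. Introduction

A noisy quantum channel can carry bits and qubits at once, and it can carry more bits if the two parties spend entanglement. Devetak and Shor characterized the first trade-off [1], Shor the second [2], and Hsieh and Wilde their common generalization [3]. The resulting formulas involve arbitrarily many channel uses. This regularization is needed in general, and it can be needed for a trade-off even when the individual capacities are additive [4].

Brádler, Hayden, Touchette, and Wilde removed the regularization for all Hadamard channels [5]. They then evaluated the regions of qubit dephasing, cloning, and Unruh channels, and found that these improve on time-sharing. Two natural improvements of their work remain. One is to pass from channels with a qubit input to an efficient evaluation in every dimension. The other, proposed in their conclusion, is a general method that decides whether a channel gains over time-sharing.

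Generalized dephasing channels are the obvious place to start. Their classical capacity is $\log d$, and their quantum and entanglement-assisted capacities are maxima of concave functions. Earlier hardness results do not reach them. Beigi and Shor proved that computing the Holevo information is NP-complete, even for entanglement-breaking channels [6]. Harrow and Montanaro obtained hardness of approximation for the minimum output entropy under ETH [7]. Xiao recently showed that the quantum capacity is uncomputable [8]. In each case the difficulty lies in a single capacity or in the minimum output entropy, and the latter is zero for a dephasing channel.

In this paper we show that both improvements are computationally hard, already for generalized dephasing channels. We construct channels whose trade-off curves have known endpoints and a hard interior. An unsatisfiable formula, subject to the usual gap promise, gives a channel for which time-sharing is *exactly* optimal. A satisfiable formula gives a channel with a gain. We know of no earlier hardness result for a trade-off region with explicit endpoints.

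Several ideas come from elsewhere. The optimization we study is the pure-state version of a classical entropy bound [9], and it also occurs in quantum data compression [10]. We sample many constraints at once, as in birthday repetition and its applications to dense subgraphs [11]. We control correlations by conditioning on random coordinates, as in correlation rounding [12]. Derivatives of the entropy with respect to a sampling density also appear in Ref. [8]. To cover the input alphabet by good distributions we use zero knowledge, following Feige and Kilian [13], with a gadget modeled on simulated multiparty computation [14].

The paper is organized as follows. Section II fixes notation and the complexity assumptions, and Section III reviews the capacity regions. Section IV gives the criterion and states the main theorem. Section V encodes a classical entropy maximization in a dephasing channel. Section VI proves that this maximization is hard and completes the proof. We close with open questions.

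## II. Definitions and Notation

### A. Information-theoretic quantities

Logarithms are natural. We write $H$ for entropy, $D$ for relative entropy, and $u$ for the uniform distribution on whichever set is at hand. If $h$ is a function and $q$ a distribution, then $hq$ is the distribution of the value of $h$.

We use two standard estimates. For a state $\rho$ in dimension $R$ and a distribution $q$,
$$
D(\rho\|I/R)\le R\,\|\rho-I/R\|_2^2,\qquad
\|q-u\|_2^2\le 2\max_i q_i\; D(q\|u). \tag{1}
$$
The first follows from $H(\rho)\ge-\ln\operatorname{Tr}\rho^2$. The second is Taylor's theorem on the segment from $u$ to $q$.

### B. Generalized dephasing channels

Unit vectors $\theta_1,\dots,\theta_d$, with $d\geq 2$, define a generalized dephasing channel through the isometry
$$
U=\sum_i |i\rangle^B\langle i|^{A'}\otimes|\theta_i\rangle^E .
$$
An algorithm receives the channel as its Gram matrix $\langle\theta_i|\theta_j\rangle$. In all our instances the entries are Gaussian integers divided by a common denominator of at most $d$.

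For a distribution $q$ on the inputs, put
$$
\theta_q=\sum_i q_i|\theta_i\rangle\langle\theta_i|,\qquad S(q)=H(\theta_q).
$$
We call the channel *tight* if $\theta_u=I/m$, where $m$ is the rank of the Gram matrix.

### C. Complexity assumptions

All algorithms are deterministic. ETH states that 3SAT has no algorithm whose running time is subexponential in the number of variables [15]. Gap-ETH states the same for distinguishing satisfiable formulas, with linearly many clauses, from those in which every assignment violates a fixed fraction of the clauses [16].

Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs at most $D_0$ times. The problem GAP-SAT is to distinguish satisfiable formulas from those in which every assignment violates at least $\mu_0M$ clauses. We use three known facts. Each holds for suitable constants $\mu_0>0$ and $D_0$.

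1. GAP-SAT is NP-hard [17].
2. Under ETH, it cannot be solved in time $2^{O(M^{1-\beta})}$ for any $\beta>0$. This follows from sparsification [15] and the quasilinear PCP theorem [17].
3. Under Gap-ETH, there is $c_0>0$ such that it cannot be solved in time $O(2^{c_0M})$ [16]. The reduction to bounded occurrence has linear size [17].

## III. Review of Capacity Regions

By Ref. [5, Sec. IV and Appendices B, D, E], both regions of a generalized dephasing channel are single-letter, and diagonal inputs suffice. Let $\{p_x,q_x\}$ be an ensemble of distributions with average $\bar q$. The classical-quantum (CQ) region is the closed convex hull of the nonnegative pairs with
$$
C\le H(\bar q)-\sum_xp_xH(q_x),\qquad Q\le\sum_xp_x[H(q_x)-S(q_x)]. \tag{2}
$$
The entanglement-assisted classical (CE) region is obtained in the same way from
$$
C\le H(\bar q)+\sum_xp_x[H(q_x)-S(q_x)],\qquad E\ge\sum_xp_xH(q_x). \tag{3}
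$$

The classical capacity is $\ln d$, and the quantum capacity is $Q_0=\max_q[H(q)-S(q)]$. Define
$$
\eta=1-Q_0/\ln d .
$$
Time-sharing achieves the line $Q=(1-\eta)(\ln d-C)$. The *gain* $\Gamma_{\rm CQ}$ is the largest amount by which an achievable $Q$ exceeds this line.

For a tight channel, data processing gives $D(\theta_q\|I/m)\le D(q\|u)$. The uniform distribution therefore maximizes $H(q)-S(q)$, so
$$
Q_0=\ln(d/m),\qquad \eta=\frac{\ln m}{\ln d}.
$$
The entanglement-assisted capacity is $\ln(d^2/m)$, reached at $E=\ln d$. Time-sharing in the CE region achieves $C=\ln d+(1-\eta)\min\{E,\ln d\}$. We let $\Gamma_{\rm CE}$ be the largest amount by which an achievable $C$ exceeds it.

## IV. The Gain over a Time-Sharing Strategy

### A. An exact criterion

Define
$$
\phi(q)=\eta H(q)-S(q),\qquad \phi^*=\max_q\phi(q).
$$
The function $\phi$ vanishes on point masses, so $\phi^*\ge0$. For a tight channel,
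$$
\phi(q)=D(\theta_q\|I/m)-\eta D(q\|u). \tag{4}
$$

**Theorem 1.** *Every generalized dephasing channel satisfies*
$$
\phi^*/d\le\Gamma_{\rm CQ}\le\min\{\phi^*,\tfrac14\ln d\}.
$$
*Moreover, $\Gamma_{\rm CQ}\ge\sum_xp_x\phi(q_x)$ for every ensemble with $\bar q=u$. For a tight channel, the same statements hold for $\Gamma_{\rm CE}$. In particular, the gain is zero if and only if $S(q)\ge\eta H(q)$ for all $q$.*

**Proof.** At equality in (2), the excess over time-sharing is
$$
\sum_xp_x\phi(q_x)-(1-\eta)D(\bar q\|u).
$$
At equality in (3), it is $\sum_xp_x\phi(q_x)-D(\bar q\|u)$. This proves the upper bound $\phi^*$ and the statement about ensembles.

Next, give a maximizer $q$ of $\phi$ the probability $1/d$. Since $u-q/d$ is nonnegative, point masses complete it to an ensemble with average $u$. This proves the lower bound.

Finally, (2) implies $Q\le\min\{\ln d-C,Q_0\}$, and (3) implies $C-\ln d\le\min\{E,Q_0\}$. Either excess is thus at most $\eta Q_0=\eta(1-\eta)\ln d$. ∎

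The next lemma is our tool for proving that the gain is exactly zero.

**Lemma 1.** *Let $\rho_1,\dots,\rho_N$ be states and let $\rho_q=\sum_iq_i\rho_i$. If $q$ maximizes $\eta H(q)-H(\rho_q)$, with value $F$, then*
$$
F=\operatorname{Tr}\rho_i\ln\rho_q-\eta\ln q_i\quad\text{whenever }q_i>0 .
$$

**Proof.** Restrict to distributions with the same support as $q$. On this set the support of $\rho_q$ is constant, so the objective is differentiable. Up to a common constant, its partial derivatives are the displayed expressions. They agree at a maximizer, and their average under $q$ is $F$. ∎

For pure states, Jensen's inequality gives a useful consequence. If $\phi^*>0$ and $q$ is a maximizer, then
$$
q_i^{\eta}<\sum_jq_j|\langle\theta_i|\theta_j\rangle|^2\quad\text{whenever }q_i>0. \tag{5}
$$

As an example, let $\theta_1,\dots,\theta_4$ be the tetrahedral qubit states. The channel is tight, with $\eta=1/2$. For the largest probability $x$, inequality (5) reads $\sqrt x<(1+2x)/3$, which is false on $[1/4,1]$. This four-dimensional channel has a quantum capacity of one qubit and no gain at all, unlike the partially dephased qubit of Ref. [5].

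### B. Hardness of the criterion

Let $\mathrm{GAIN}(\gamma)$ be the following promise problem. Given a tight generalized dephasing channel of dimension $d$, distinguish
$$
\Gamma_{\rm CQ}=\Gamma_{\rm CE}=0\qquad\text{from}\qquad\min\{\Gamma_{\rm CQ},\Gamma_{\rm CE}\}\ge\gamma(d).
$$

**Theorem 2.**

*(a) $\mathrm{GAIN}(d^{-2})$ is NP-hard.*

*(b) Under ETH, $\mathrm{GAIN}((\ln d)^{1-\beta})$ has no polynomial-time algorithm, for any fixed $0<\beta<1$.*

*(c) Under Gap-ETH, for every $c$ there is $\beta>0$ such that $\mathrm{GAIN}(\beta\ln d)$ has no algorithm with running time $O(d^c)$. Hence no polynomial-time algorithm approximates either gain to within $o(\ln d)$.*

The theorem follows from Theorem 3 and Lemmas 4 and 5 below. We assemble the proof in Section VI D.

An algorithm that evaluates a trade-off curve also evaluates its gain, so the theorem applies to the curves themselves. It also applies to the area ratio $G_{\rm CQ}$ of Ref. [5]. This ratio equals one when $\Gamma_{\rm CQ}=0$, and by convexity it is at least $1+\Gamma_{\rm CQ}/\ln d$.

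## V. Encoding an Entropy Maximization in a Dephasing Channel

A *family* consists of functions $h_1,\dots,h_k$ on a set $\Omega$ of size $N$, where $k$ is a power of two. It defines
$$
\Psi(q)=\frac1k\sum_jH(h_jq).
$$
The family is *balanced* if every $h_j$ maps $u$ to the uniform distribution on one set of size $P$. In that case we write
$$
\mathcal D(q)=\frac1k\sum_jD(h_jq\|u)=\ln P-\Psi(q).
$$

**Theorem 3.** *Suppose we are given a family, rationals $\alpha\in[\frac34,\frac{13}{16}]$, $t\ge0$, and $0<\Delta\le1$, and an integer $Z\ge\max\{2,N,k,e^t,1/\Delta\}$. In time polynomial in $Z$ and the input length, one can construct a tight dephasing channel with input alphabet $\mathcal G\times\Omega\times\mathcal Z$ and $Z\le d\le Z^{O(1)}$, such that:*

*(i) If $\alpha H(q)-\Psi(q)\le t-\Delta$ for all $q$, then $\phi^*=0$.*

*(ii) For every $g\in\mathcal G$ and every $q$,*
$$
\phi(\delta_g\otimes q\otimes u)\ge\alpha H(q)-\Psi(q)-t-2\Delta ,
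$$
*where $\delta_g$ is the point mass at $g$.*

**Proof.** Apply Lemma 2, and then apply Lemma 3 to its output with $\delta=\Delta/(32N')$, where $N'=|\mathcal G|N$. Part (i) is immediate. In part (ii), the second step loses at most $2\delta\ln N'\le\Delta$. ∎

### A. From a threshold to a contraction inequality

**Lemma 2.** *Under the assumptions of Theorem 3, one can construct in polynomial time a balanced family on $\mathcal G\times\Omega$, with $|\mathcal G|\geq Z$, such that:*

*(i) If $\alpha H(q)-\Psi(q)\le t-\Delta$ for all $q$, then $\mathcal D(\tilde q)\le\alpha D(\tilde q\|u)$ for all $\tilde q$.*

*(ii) For $\tilde q=\delta_g\otimes q$,*
$$
\mathcal D(\tilde q)-\alpha D(\tilde q\|u)\ge\alpha H(q)-\Psi(q)-t-\Delta .
$$

*Here $\Psi$ refers to the given family and $\mathcal D$ to the new one.*

**Proof.** Relabel the values of each $h_j$ as elements of $[N]$. Let $P$ be a power of two with $Z^C\le P<2Z^C$, for a large absolute constant $C$. Choose an integer $b$ with
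$$
\ln P+t\le\alpha\ln(PbN)\le\ln P+t+\Delta . \tag{6}
$$
Every real solution satisfies $P^{1/7}\le bN\le P^{1/3}(eZ)^{4/3}$. For large $C$, an integer solution therefore exists, and it satisfies
$$
bN\le P,\qquad b\ge3NK,\qquad\text{where }K=(1+N/\Delta)^{4/3}.
$$

Let $\mathcal G=[b]\times\mathbb F_P$ and $N'=PbN$. Fix an injection $\lambda:[b]\times[N]\to\mathbb F_P$. The new functions are indexed by $j\in[k]$ and $z\in\mathbb F_P$:
$$
h'_{j,z}(c,s,\omega)=s+z\,\lambda(c,h_j(\omega)).
$$
They are balanced because of the term $s$. For fixed $g=(c,s)$, the value of $h'_{j,z}$ is a function of $h_j(\omega)$. Hence $\mathcal D(\delta_g\otimes q)\ge\ln P-\Psi(q)$, and (6) gives (ii).

For (i), note how two distinct triples $(c,s,y)$ and $(c',s',y')$ behave under $s+z\lambda(c,y)$. They never collide if $(c,y)=(c',y')$. Otherwise they collide for exactly one $z$.

Suppose that $\tilde q(g,\omega)=p_gq_g(\omega)$ maximizes $\mathcal D-\alpha D(\cdot\|u)$, with value $F>0$. Apply Lemma 1 to the classical states that record a uniformly random index $(j,z)$ and the value of $h'_{j,z}$. At each point $(g,\omega)$ of the support,
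$$
\begin{aligned}
F&=\mathbb E_{j,z}\ln\!\big[P\,(h'_{j,z}\tilde q)(h'_{j,z}(g,\omega))\big]-\alpha\ln[N'\tilde q(g,\omega)]\\
&\le\mathbb E_j\ln\!\big[1+Pp_g\,(h_jq_g)(h_j(\omega))\big]-\alpha\ln[N'p_gq_g(\omega)].
\end{aligned}
$$
The inequality follows from concavity of the logarithm in the average over $z$, together with the collision probabilities. Now average over $\omega\sim q_g$, and write $r_j=h_jq_g$:
$$
F\le\mathbb E_j\sum_yr_j(y)\ln[1+Pp_gr_j(y)]-\alpha\ln(N'p_g)+\alpha H(q_g). \tag{7}
$$

We use (7) twice. First,
$$
\begin{aligned}
F&\le(1-\alpha)\ln p_g+[\ln P-\alpha\ln N']+[\alpha H(q_g)-\Psi(q_g)]+\frac N{Pp_g}\\
&\le-\Delta+\frac N{Pp_g}.
\end{aligned}
$$
The first line uses $\ln(1+x)\le\ln x+1/x$. The second uses (6) and the hypothesis of (i). Thus $Pp_g<N/\Delta$.

Second, insert this bound in (7), with $r_j\le1$ and $H(q_g)\le\ln N$. We obtain
$$
0<\ln(1+N/\Delta)-\alpha\ln(Pb\,p_g).
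$$
It follows that every $p_g$, and hence every entry of $\tilde q$, is at most $K/(Pb)$.

Let $v_j$ be the image of the signed vector $\tilde q-u$ under $(c,s,\omega)\mapsto(c,s,h_j(\omega))$. Its entries sum to zero, and $\|v_j\|_2^2\le N\|\tilde q-u\|_2^2$. The collision probabilities give
$$
\mathbb E_z\|h'_{j,z}\tilde q-u\|_2^2=\|v_j\|_2^2-\frac1P\sum_{c,y}\Big(\sum_sv_j(c,s,y)\Big)^2\le\|v_j\|_2^2 .
$$
Both parts of (1) now yield
$$
\mathcal D(\tilde q)\le PN\|\tilde q-u\|_2^2\le\frac{2NK}bD(\tilde q\|u)\le\tfrac23D(\tilde q\|u).
$$
This contradicts $F>0$. ∎

### B. From a contraction inequality to a channel

**Lemma 3.** *Suppose we are given a balanced family on $\Omega$ and rationals $\alpha\in[\frac34,\frac{13}{16}]$ and $0<\delta\le\frac1{32}$. In time polynomial in $N$, $k$, $1/\delta$, and the input length, one can construct a tight dephasing channel on $\Omega\times\mathcal Z$, with $\eta\in[\alpha+\delta,\alpha+2\delta]$, such that:*

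*(i) If $\mathcal D(q)\le\alpha D(q\|u)$ for all $q$, then $\phi^*=0$.*

*(ii) $\phi(q\otimes u)=\mathcal D(q)-\eta D(q\|u)$ for all $q$.*

**Proof.** Let $Y=\max\{N,k,P,1/\delta\}$. Let $R$ be a power of two with $Y^C\le R<2Y^C$, for a large absolute constant $C$.

We use the standard $R$ mutually unbiased bases of $\mathbb C^R$ that are unbiased to the computational basis [18]:
$$
|\xi_{\lambda,s}\rangle=R^{-1/2}\sum_{x}\mathrm i^{\,x^TM_\lambda x+2s\cdot x}|x\rangle .
$$
Here $x$ and $s$ are strings of $\log_2R$ bits, $\lambda\in\mathbb F_R$, and $M_\lambda$ is the $0/1$ matrix of the bilinear form $\operatorname{tr}(\lambda xy)$. Exponents are computed modulo 4. Vectors with the same $\lambda$ form an orthonormal basis. Vectors with different $\lambda$ have overlap of modulus $R^{-1/2}$.

Let $\Pi_j$ project onto the strings whose first $\log_2k$ bits spell $j$. Each $\Pi_j$ is an average of signed Pauli $Z$ operators, and these operators only shift $s$. Therefore
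$$
\langle\xi_{\lambda,s}|\Pi_j|\xi_{\lambda,s}\rangle=1/k,\qquad
|\langle\xi_{\lambda,s}|\Pi_j|\xi_{\lambda',s'}\rangle|\le R^{-1/2}\quad(\lambda\ne\lambda'). \tag{8}
$$

Choose an integer $b$ so that
$$
\eta:=\frac{\ln(RP)}{\ln(NRb)}\in[\alpha+\delta,\alpha+2\delta]\subseteq[\tfrac34,\tfrac78].
$$
Every real solution satisfies $R^{1/7}\le bN\le R^{1/3}P^{4/3}$. For large $C$, an integer solution exists and has $bN\le R$. We can therefore assign a different basis $\lambda(\omega,c)$ to each pair $(\omega,c)\in\Omega\times[b]$.

Let $\mathcal Z$ be the set of pairs $(c,s)$. The environment states are
$$
|\theta_{\omega,c,s}\rangle=V_\omega|\xi_{\lambda(\omega,c),s}\rangle,\qquad
V_\omega=\sum_j\Pi_j\otimes|h_j(\omega)\rangle .
$$
Each $V_\omega$ is an isometry from $\mathbb C^R$ to $\mathbb C^R\otimes\mathbb C^P$. The Gram entries are Gaussian integers divided by $R$. Averaging over $s$ gives
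$$
\sigma_\omega=V_\omega\frac IRV_\omega^\dagger=\sum_j\frac{\Pi_j}R\otimes|h_j(\omega)\rangle\langle h_j(\omega)| .
$$
Because the family is balanced, the channel is tight, with $m=RP$ and $d=NRb$. Furthermore, $\sigma_q=\sum_\omega q_\omega\sigma_\omega$ satisfies $D(\sigma_q\|I/m)=\mathcal D(q)$. Equation (4) now proves (ii).

For (i), suppose that $\phi^*>0$, and let $\tilde q$ be a maximizer. Its largest entry $x$ is less than one. By (8), distinct environment states have squared overlap at most $k^2/R$. Inequality (5) gives
$$
(1-x)\frac{k^2}R>x^\eta-x\ge(1-\eta)(1-x)x^\eta ,
$$
where the second step is Bernoulli's inequality. Since $\eta\le7/8$, we conclude that
$$
x\le x_0:=(8k^2/R)^{8/7}.
$$

Write $\tilde q(\omega,c,s)=q_\omega r_\omega(c,s)$. Let $\rho_\omega$ be the mixture of the vectors $\xi_{\lambda(\omega,c),s}$ with weights $r_\omega$. Then
$$
\begin{aligned}
D(\theta_{\tilde q}\|I/m)&=\mathcal D(q)+D(\theta_{\tilde q}\|\sigma_q)\\
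&\le\mathcal D(q)+\sum_\omega q_\omega D(\rho_\omega\|I/R).
\end{aligned} \tag{9}
$$
The equality holds because $\ln\sigma_q$ is a combination of the projectors $\Pi_j\otimes|y\rangle\langle y|$. By (8), these have the same expectations in $\theta_{\tilde q}$ and $\sigma_q$. The inequality follows from joint convexity and invariance under the isometries $V_\omega$.

Put $v=r_\omega-u$. Mutual unbiasedness gives
$$
\|\rho_\omega-I/R\|_2^2=\|v\|_2^2-\frac1R\sum_c\Big(\sum_sv(c,s)\Big)^2\le\|v\|_2^2 .
$$
The entries of $r_\omega$ are at most $x_0/q_\omega$. Let $\tau=3Rx_0$. By (1),
$$
D(\rho_\omega\|I/R)\le\tfrac23D(r_\omega\|u)\qquad\text{if }q_\omega\ge\tau .
$$
For the other $\omega$ we use $D(\rho_\omega\|I/R)\le\ln R$. Combine (4), (9), the hypothesis of (i), and the chain rule for $D(\tilde q\|u)$:
$$
\phi^*\le-\delta D(q\|u)+\sum_{\omega:\,q_\omega<\tau}q_\omega\ln R . \tag{10}
$$

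If the sum is empty, this contradicts $\phi^*>0$. Otherwise, note that $\tau=O(k^{16/7}R^{-1/7})$. For large $C$ we have $\tau\le1/(2N)$ and $N\tau\ln R\le\delta/(2N^2)$. Some $q_\omega$ is then below $1/(2N)$, so Pinsker's inequality gives $D(q\|u)\ge1/(2N^2)$. The right side of (10) is again nonpositive. ∎

## VI. Hardness of the Entropy Maximization

### A. Local views of a formula

Fix an instance of GAP-SAT. We first turn it into a constraint system in which any two positions reveal nothing about the satisfying assignment.

Split each variable into three *shares*, $x=x^1+x^2+x^3$ over $\mathbb F_2$. A clause on $x,y,z$ is violated exactly when
$$
(x+c_x)(y+c_y)(z+c_z)=1
$$
for suitable constants. Group each constant with the first share and expand. The left side becomes a sum of 27 products, each depending on one share of each of the three variables.

Create a *site* for each product, so that there are $n=27M$ sites. Create an *edge bit* for each pair of sites in the same clause. A *label* of a site gives values to its three shares and its 26 edge bits, such that the edge bits sum to the site's product. Each site has $\sigma=2^{28}$ labels.

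A *view* is a site together with a label. Two views *conflict* if they give different values to a common bit. In particular, two labels of the same site conflict.

Suppose a conflict-free set of views includes all 27 sites of a clause. Adding their parity conditions cancels the edge bits, so the shares satisfy that clause. Consequently, for a no-instance,
$$
\text{every conflict-free set has at most }(1-\mu)n\text{ views}, \tag{11}
$$
where $\mu=\mu_0/54$. The spare factor of two allows us to add up to $M$ clauses on fresh variables. We do so when a divisibility condition requires it.

Divide the sites into $\ell$ groups of size $w\ge3$, so that $n=\ell w$. Fix a rational $0<\vartheta<1$ and an integer $r$, depending only on $\mu$, such that
$$
\zeta:=\sigma\vartheta\big(1+\ln(1/\vartheta)\big)\le\mu/4,\qquad 3\sigma/\sqrt r\le\mu/4 .
$$
Assign $r$ *positions* to each group, giving $L=r\ell$ positions in all. Let $\Omega^*$ be the set of tuples $\omega=(\omega_1,\dots,\omega_L)$ in which each $\omega_i$ is a view from the group of position $i$ and no two entries conflict.

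Our family has $k=4^L$ functions, indexed by $z\in\{0,1,2,3\}^L$. The function $h_z$ reveals the entries $\omega_i$ with $z_i\ne0$. Set
$$
\epsilon=\frac{\vartheta^2}{128\,rw},\qquad
\alpha=\frac34+\epsilon,\qquad
\Phi(q)=\alpha H(q)-\Psi(q),
$$
$$
\Phi_0=\epsilon L\ln w,\qquad
\gamma=\frac{\epsilon L\mu}{10}=\Theta\!\left(\frac n{w^2}\right).
$$
Implicit constants in this section depend only on $\mu_0$ and $D_0$.

### B. Unsatisfiable formulas

**Lemma 4.** *If (11) holds, then $\Phi(q)\le\Phi_0-5\gamma$ for every distribution $q$ on $\Omega^*$.*

**Proof.** Let $J$ contain each position independently with probability $s$, and put $\psi(s)=\mathbb E\,H(\omega_J)$. Then $\psi(0)=0$, $\psi(1)=H(q)$, and $\psi(3/4)=\Psi(q)$. Differentiation gives
$$
\psi'(s)=\frac1{1-s}\mathbb E\sum_{i\notin J}H(\omega_i|\omega_J),
$$
$$
-\psi''(s)=\frac1{(1-s)^2}\mathbb E\sum_{i,j\notin J,\ i\ne j}I(\omega_i;\omega_j|\omega_J).
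$$
In particular, $\psi$ is concave.

Let $W=\int_0^{1/2}s\,[-\psi''(s)]\,ds$. Integration by parts and concavity show that
$$
\psi(\tfrac34)-\tfrac34\psi(1)\ge W/4,\qquad
\psi(1)\le\psi'(s)+W\quad(s\le\tfrac12).
$$
Since $\epsilon\le1/8$, we get $\Phi(q)\le\epsilon\psi'(s)-W/8$ for all $s\le1/2$. Also $W\ge\frac14\int_{1/4}^{1/2}(-\psi'')$. Averaging over $s\in[\frac14,\frac12]$ shows that some $s$ in this interval satisfies
$$
\Phi(q)\le\epsilon\psi'(s)+\tfrac1{128}\psi''(s). \tag{12}
$$
Fix this $s$.

Now fix $J$ and the value of $\omega_J$. For $i\notin J$, let $\nu_i$ be the conditional distribution of $\omega_i$. Let $T_i$ be the set of views with $\nu_i$-probability at least $\vartheta/w$. The remaining views have total probability at most $\sigma\vartheta$. Gibbs' inequality, with weight one on $T_i$ and weight $\vartheta$ elsewhere, gives
$$
\begin{aligned}
H(\nu_i)&\le\ln(|T_i|+\vartheta\sigma w)+\sigma\vartheta\ln(1/\vartheta)\\
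&\le\ln w-1+\zeta+|T_i|/w .
\end{aligned} \tag{13}
$$

Let $T$ consist of the views that lie in at least two of the sets $T_i$. Let $e(T)$ be the number of conflicting pairs in $T$. Deleting one view from each such pair and applying (11) gives
$$
|T|\le(1-\mu)n+e(T).
$$
If $r_g$ is the number of positions of group $g$ outside $J$, then
$$
\sum_{i\notin J}|T_i|\le\sigma n+(1-s)r|T|+\sigma w\sum_g|r_g-(1-s)r| .
$$
Each $r_g$ is binomial, so $\mathbb E|r_g-(1-s)r|\le\sqrt r/2$. Sum (13) over $i\notin J$, take expectations, and divide by $1-s\ge1/2$:
$$
\begin{aligned}
\psi'(s)&\le L\big(\ln w-\mu+\zeta+3\sigma/\sqrt r\big)+\frac rw\,\mathbb E\,e(T)\\
&\le L(\ln w-\mu/2)+\frac rw\,\mathbb E\,e(T).
\end{aligned} \tag{14}
$$

It remains to bound the second derivative. Let $\pi_{ij}$ be the probability that independent samples from $\nu_i$ and $\nu_j$ conflict. The true pair $(\omega_i,\omega_j)$ never conflicts. By data processing, its mutual information under the present conditioning is at least $-\ln(1-\pi_{ij})\ge\pi_{ij}$.

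Every conflicting pair in $T$ lies in $T_i\times T_j$ for some $i\ne j$. It contributes at least $\vartheta^2/w^2$ to $\pi_{ij}$. Hence
$$
-\psi''(s)\ge\frac{\vartheta^2}{w^2}\,\mathbb E\,e(T). \tag{15}
$$
Insert (14) and (15) in (12). The terms in $e(T)$ cancel by the choice of $\epsilon$, leaving $\Phi(q)\le\epsilon L(\ln w-\mu/2)=\Phi_0-5\gamma$. ∎

### C. Satisfiable formulas

A single distribution with large $\Phi$ gives only a small gain, since Theorem 1 may lose a factor of $d$. For a large gain we need good distributions whose average is uniform. The shares and edge bits were introduced for this purpose.

**Lemma 5.**

*(i) If the formula is satisfiable, some distribution on $\Omega^*$ has $\Phi(q)=\Phi_0$.*

*(ii) There is a constant $w_0$ with the following property. If $w_0\le w\le\sqrt{n/(w_0\ln n)}$, one can compute a nonempty set $\Omega\subseteq\Omega^*$ from the formula in time $e^{O(L\ln w)}$. If the formula is satisfiable, the uniform distribution on $\Omega$ is a mixture of distributions with $\Phi(q)\ge\Phi_0-\gamma$.*

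**Proof.** Given a satisfying assignment, label all sites at random as follows. For each variable, choose its shares uniformly subject to their sum. For each clause, choose its edge bits uniformly subject to its 27 parity conditions. These conditions have a solution, because the complete graph is connected and the products sum to zero.

For (i), fix one such labeling. Let each position independently choose a uniform site in its group and carry that site's label. Then $H(q)=L\ln w$ and $\Psi(q)=\frac34L\ln w$.

For (ii), we first claim that the random labels of any one or two sites are uniform among their conflict-free labelings. Two sites see at most two shares of each variable, so the visible shares are uniform. Now condition on all shares. Any choice of the visible edge bits that satisfies the visible parity conditions has the same number of extensions, because the other sites of each clause still form a connected graph. The number of such choices is a power of two that does not depend on the shares. This proves the claim.

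Call two sites *close* if their clauses coincide or share a variable. Each site is close to at most $D_1=O(1)$ sites, including itself. An *address* is a choice of one site for each position, from that position's group. An address is *sparse* if no position has a site close to the sites of two other positions.

A sparse address splits into single positions and pairs. Different parts involve disjoint variables and clauses, so they receive independent labels. By the claim, the random labeling is uniform over all conflict-free labelings of the address. The number of these labelings is $2^e$ for some integer $0\le e\le28L$. The number $e$ depends only on the formula and the address, whether or not the formula is satisfiable.

We next count sparse addresses. Choose an address uniformly. A bad event specifies three positions and requires two of their sites to be close to the third. Given one site, the expected number of other positions close to it is at most $D_1r/w$. The bad events involving a given position thus have total probability $O(w^{-2})$, and all bad events together have total probability $O(n/w^3)$.

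For large $w$, the Lovász local lemma [19] applies with weight $2\Pr(A)$ on each bad event $A$. It shows that an address is sparse with probability at least
$$
\prod_A\big(1-2\Pr(A)\big)\ge e^{-O(n/w^3)} .
$$

By enumeration, find the most frequent value of $e$ among sparse addresses. Let $\mathcal R$ be the set of sparse addresses with this value. Then
$$
|\mathcal R|=w^Le^{-\Lambda},\qquad \Lambda=O(n/w^3+\ln n).
$$
The assumed range of $w$ gives $\Lambda\le\gamma$ when $w_0$ is large. Let $\Omega$ consist of all conflict-free labelings of addresses in $\mathcal R$.

For each outcome of the random labeling, let $q$ choose a uniform address in $\mathcal R$ and attach its labels. Every address in $\mathcal R$ has the same number of labelings, so the average of these distributions is uniform on $\Omega$. Each has $H(q)=L\ln w-\Lambda$ and $\Psi(q)\le\frac34L\ln w$. Thus $\Phi(q)\ge\Phi_0-\Lambda\ge\Phi_0-\gamma$. ∎

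### D. Proof of Theorem 2

Apply Theorem 3 to the family of Section VI A, on either $\Omega^*$ or the set $\Omega$ of Lemma 5. Take $\Delta=\min\{\gamma/2,1\}$ and a rational $t\in[\Phi_0-4\gamma,\Phi_0-3\gamma]$. We may take $\ln Z=O(L\ln w)$. Both the dimension $d$ and the running time of the reduction are then at most
$$
\exp\!\big(O(\tfrac nw\ln w)\big). \tag{16}
$$

For a no-instance, Lemma 4 gives $\Phi\le t-\Delta$ everywhere. Theorems 3 and 1 show that $\Gamma_{\rm CQ}=\Gamma_{\rm CE}=0$.

For a satisfiable formula, every distribution $q$ supplied by Lemma 5 satisfies
$$
\phi(\delta_g\otimes q\otimes u)\ge(\Phi_0-\gamma)-(\Phi_0-3\gamma)-\gamma=\gamma \tag{17}
$$
for all $g$. On $\Omega^*$, Theorem 1 therefore gives gains of at least $\gamma/d$. On $\Omega$, choose $g$ uniformly and $q$ from the mixture in Lemma 5(ii). The average input is uniform, so both gains are at least $\gamma$.

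*Part (a).* Use $\Omega^*$ with $w=n$. The reduction runs in polynomial time by (16). Since $d\ge Z\ge1/\gamma$, the gains for a satisfiable formula are at least $d^{-2}$.

*Part (b).* Use $\Omega$ with $w=\Theta(n^{\beta/2})$. Then
$$
\ln d=O(n^{1-\beta/2}\ln n),\qquad \gamma=\Theta(n^{1-\beta}),
$$
so $\gamma\ge(\ln d)^{1-\beta}$ for large $n$. A polynomial-time algorithm would solve GAP-SAT in time $2^{O(n^{1-\beta/3})}$, contradicting ETH.

*Part (c).* Given $c$, use $\Omega$ with a constant $w\ge w_0$. By (16), we can take $w$ so large that the reduction, followed by an $O(d^c)$ algorithm, runs in time $O(2^{c_0M})$. The gains for a satisfiable formula are at least
$$
\gamma=\Omega\!\left(\frac{\ln d}{w\ln w}\right),
$$
which is a fixed positive multiple of $\ln d$. Such an algorithm would contradict Gap-ETH. An approximation with error $o(\ln d)$ would distinguish the two cases for all large $n$, so it is excluded as well. ∎

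## VII. Conclusion

We have shown that a single-letter formula and explicit endpoints do not make a trade-off curve easy to compute. For generalized dephasing channels, the existence of a CQ gain over time-sharing is decided by one entropy inequality, and checking that inequality is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no general method of the kind sought in Ref. [5] runs in polynomial time. Under Gap-ETH, no polynomial-time algorithm improves on the order of the error made by simply reporting the time-sharing line.

The result has limits. It concerns worst-case channels of growing dimension, and the constants in the reduction are very large. It says nothing against closed formulas for fixed dimensions or symmetric families. From $\mathrm P\ne\mathrm{NP}$ alone we obtain only an inverse-polynomial gap.

Two questions remain. The first is whether a constant gap is already NP-hard. The second concerns Theorem 2(c), which leaves room for an algorithm with error $\beta\ln d$ and running time $d^{f(\beta)}$, where $f$ grows as $\beta\to0$. It would be interesting to find such an algorithm or to rule it out.
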